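# The Best Projection Direction Can Stall Small-Step Max-Sliced Wasserstein Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

*The max-sliced Wasserstein distance replaces many random projections by the best one, which speeds up learning the mean of a Gaussian. We determine how much of this benefit survives for general data when the best direction is found exactly, generated points move freely, and the learning rate is small. Let $\sigma^2$ be the squared loss of a generator that outputs only the data mean. Descent always reaches this level, up to an error that vanishes with the learning rate. We show that in high dimension nothing better can be guaranteed. For every $d\ge2$ we construct data with $2d+3$ atoms in $\mathbb R^d$ on which the squared loss never falls below $\frac{d-1}{d+1}\sigma^2$. The start can be any rotation-invariant density of bounded support or, with high probability, a large standard Gaussian sample. Consequently, for any data and start with finite second moments, appending two suitable independent features stops small-step descent from ever moving the original coordinates. Even the mean is then never corrected, although random directions correct it at a geometric rate.*

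## 1. Introduction

Generative models are often trained by reducing a distance between generated and real samples. Sliced distances are attractive for this purpose because they require only projection and sorting [5]. In high dimension, however, a random projection reveals little of the difference between two distributions.

Deshpande *et al.* [4] named this difficulty 'projection complexity' and proposed to use the direction in which the distributions differ most. They supported the proposal with the problem of moving $\mathcal N(\beta\hat e,I)$ to $\mathcal N(0,I)$, where the best direction removes the slowdown caused by the dimension. Since the best direction is hard to compute, their algorithm approximates it with a surrogate.

This suggests that computing the direction is the remaining obstacle, and that exact maximization should give fast convergence for general data. We show that it does not. For small learning rates and large dimension, the optimal worst-case guarantee is the loss of a generator that has collapsed to one point.

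The failure also affects parts of the data that are easy to learn. Max-sliced descent works only on its largest error. If it cannot remove that error, it may never address the smaller ones. In this way two extra features defeat it on the very Gaussian problem that motivated it.

Our results concern freely moving points, identity features and exact maximizers. The contributions are as follows:

- In Sec. 3.1 we show that descent with learning rate $\alpha\le1$ approaches squared loss $\frac{2}{2-\alpha}\sigma^2$ or better, where $\sigma^2$ is the top eigenvalue of the data covariance.
- In Sec. 3.2 we prove our main result, the lower bound $\frac{d-1}{d+1}\sigma^2$. It holds at every step, for all sufficiently small learning rates, from bounded rotation-invariant densities and from large Gaussian samples.
- In Sec. 3.3 we show that two appended features freeze all original coordinates whenever the learning rates are below a universal constant.

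## 2. Background

Let $\nu$ be the data distribution and $\mu$ the generated distribution, both with finite second moments. Write $\mu^\omega$ for the projection of $\mu$ onto a unit vector $\omega$. The squared max-sliced loss [4] is

$$F(\mu)=\text{max-}\tilde W_2(\mu,\nu)^2=\max_{\|\omega\|=1}W_2^2(\mu^\omega,\nu^\omega).\tag{1}$$

If $\sigma^2$ is the top eigenvalue of the covariance of $\nu$, the point mass at the mean of $\nu$ has $F=\sigma^2$.

We represent $\mu$ as the law of a random vector $X$. The probability space is either atomless, which models infinitely many samples, or consists of $n$ equally likely points. In the second case $\nu$ is also a dataset of $n$ points, with repetitions allowed. A *sorted target* for $\omega$ is a random variable $T$ with law $\nu^\omega$ that is ordered in the same way as $\omega^TX$. It satisfies $\mathbb E(\omega^TX-T)^2=W_2^2(\mu^\omega,\nu^\omega)$. A step along $\omega_t$ with learning rate $\alpha_t$ is

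$$X_{t+1}=X_t-\alpha_t\,(\omega_t^TX_t-T_t)\,\omega_t.\tag{2}$$

Up to a factor of two in the rate, this is the generator update of [4, Alg. 1] when the features are the identity and the parameters are the generated points.

Updates of this form go back to iterative distribution transfer [9]. Meng *et al.* [6] and Dai and Seljak [3] use them with optimized directions. The cost of finding the best direction is studied in [8, 14]. Nguyen *et al.* [7] argue that a single direction neglects other useful ones, a concern that Sec. 3.3 makes rigorous.

Most convergence theory treats the loss averaged over directions. Positive results for Gaussian targets appear in [1, 2, 12], and spurious critical points are studied in [11, 13]. The closest negative result that we know is [15], which constructs smooth, stable spurious critical points in the plane. Its example attracts no neighborhood.

Our lower bound differs in three ways. It concerns the maximum over directions, it controls the entire trajectory from an ordinary initialization, and its constant is asymptotically optimal. Moreover, the freezing in Sec. 3.3 cannot occur for the averaged loss, whose gradient always corrects the mean. The proof uses the standard distance inequality for subgradient methods [10] and the root system of the regular simplex.

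## 3. Analysis of Max-Sliced Descent

**Definition 1** *A run of max-sliced descent is a sequence obeying Eq. (2) in which each $\omega_t$ maximizes $W_2(\mu_t^\omega,\nu^\omega)$, where $\mu_t$ is the law of $X_t$. Ties between directions and ties in sorting may be broken arbitrarily.*

### 3.1. A guarantee for all data

**Claim 1** *Let $\nu$ have mean $\bar y$ and covariance at most $\sigma^2I$. For any directions $\omega_t$, any constant rate $\alpha\in(0,1]$ and any $K\ge1$, Eq. (2) gives*

$$\frac1K\sum_{t<K}W_2^2(\mu_t^{\omega_t},\nu^{\omega_t})\le\frac{2\sigma^2}{2-\alpha}+\frac{\mathbb E\|X_0-\bar y\|^2}{\alpha(2-\alpha)K}.$$

*In particular, max-sliced descent satisfies $\inf_tF(\mu_t)\le 2\sigma^2/(2-\alpha)$.*

**Proof.** See the supplementary material. ■

For small $\alpha$, this promises no more than the loss of a constant generator. We now show that it is essentially the best possible promise.

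### 3.2. A matching lower bound

Let $d\ge2$ and $m=d+1$. Identify $\mathbb R^d$ with the vectors in $\mathbb R^m$ whose coordinates sum to zero. Put

$$y_i=\sqrt2\Big(e_i-\frac1m\mathbf 1\Big),\qquad \Theta=\Big\{\theta_{ij}=\frac{e_i-e_j}{\sqrt2}:i\ne j\Big\},\qquad\lambda=\frac34 .$$

The $y_i$ are the vertices of a regular simplex. The set $\Theta$ consists of its $N=m(m-1)$ oriented edge directions.

**Definition 2** *For $0<w\le1/(2N)$ and $L>0$, define*

$$\nu_{w,L}=(1-2mw)\,\delta_0+w\sum_{i=1}^m\big(\delta_{Ly_i}+\delta_{-\lambda Ly_i}\big),$$

$$\mu^*_{w,L}=(1-2Nw)\,\delta_0+w\sum_{\theta\in\Theta}\big(\delta_{2L\theta/m}+\delta_{2\lambda L\theta/m}\big).$$

The data $\nu_{w,L}$ have mean zero and covariance $\sigma^2I$, where $\sigma^2=2(1+\lambda^2)wL^2$.

**Claim 2** *Fix $d\ge2$ and consider either of the following settings.*

*(a) $X_0$ has a rotation-invariant density with bounded support, and $w,L,\alpha_0>0$ are suitably chosen, depending only on this density.*

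*(b) $X_0$ consists of $n$ independent samples from $\mathcal N(0,I_d)$, and $w=1/n$, $L=n\log n$, $\alpha_0=1/L$. Here the conclusions hold with probability tending to one as $n\to\infty$.*

*Then $F(\mu_0)<\sigma^2$, and every run of max-sliced descent toward $\nu_{w,L}$ with rates $\alpha_t\in(0,\alpha_0]$ satisfies*

$$F(\mu_t)\ge\frac{d-1}{d+1}\,\sigma^2\quad\text{and}\quad\|X_t\|\le\frac{2.1\,L}{d+1}\qquad\text{for all }t.\tag{3}$$

*If also $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, then $\mu_t\to\mu^*_{w,L}$ in $W_2$.*

**Proof.** See the supplementary material. ■

Thus training removes less than a fraction $2/(d+1)$ of the initial squared loss, however long it runs. The nonzero data points have norm at least $\sqrt3L/2$, so no generated point approaches any of them. Together, Claims 1 and 2 place the optimal small-step guarantee between $\frac{d-1}{d+1}\sigma^2$ and $\sigma^2$.

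The mechanism is as follows. The data modes lie along the vertices of the simplex, but for a small round cloud the best directions are its edges. Each edge direction pulls out its own two groups of points, while the other edge directions pull those groups back. These forces balance at a distance of order $L/d$. The main work is to show that no direction outside $\Theta$ ever becomes best. The second, smaller simplex is included to ensure this.

The limit is stable even when its atoms are allowed to split, so it is not an artifact of having few particles.

**Claim 3** *For the data $\nu_{w,L}$, the distribution $\mu^*=\mu^*_{w,L}$ has $F(\mu^*)=\frac{d-1}{d+1}\sigma^2$. Every distribution $\mu$ with $W_\infty(\mu,\mu^*)<L/(4m)$ satisfies*

$$F(\mu)\ge F(\mu^*)+\frac1d\,W_2^2(\mu,\mu^*).$$

**Proof.** See the supplementary material. ■

### 3.3. Freezing an arbitrary learning problem

**Claim 4** *For every $d\ge2$ there are $w,r,\alpha_0>0$, depending only on $d$, with the following property. Let $\mu',\nu'$ be any distributions on $\mathbb R^k$ with finite second moments, and let*

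$$\Delta=\text{max-}\tilde W_2(\mu',\nu'),\qquad\sigma>\Delta\sqrt{\frac{d+1}{d-1}}.$$

*Choose $L$ so that $\nu''=\nu_{w,L}$ has covariance $\sigma^2I_d$. Let $\mu''$ be uniform on the centered ball of radius $r\sigma$ in $\mathbb R^d$. Then max-sliced descent from $\mu'\otimes\mu''$ toward $\nu'\otimes\nu''$, with rates in $(0,\alpha_0]$, never changes the first $k$ coordinates of any point.*

**Proof.** See the supplementary material. ■

Two features with standard deviation above $\sqrt3\,\Delta$ therefore suffice. With more features, the required standard deviation tends to $\Delta$.

This threshold is asymptotically optimal. Suppose that the rate $\alpha$ is constant and that all selected directions lie among the appended features. Every step then has squared loss at least $\Delta^2$. Applying Claim 1 to the appended features gives $\sigma^2\ge(1-\alpha/2)\Delta^2$.

## 4. Examples

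### 4.1. Seven points in the plane

For $d=2$ and $L=1$, the data consist of the origin and two opposite equilateral triangles, with circumradii $2/\sqrt3$ and $\sqrt3/2$. The limit $\mu^*$ consists of the origin and two regular hexagons, with radii $2/3$ and $1/2$. Its twelve nonzero modes lie on the rays halfway between the six nonzero data modes. Its squared loss is $\sigma^2/3$.

### 4.2. Learning the mean of a Gaussian

Take $\mu'=\mathcal N(\beta\hat e,I_k)$ and $\nu'=\mathcal N(0,I_k)$ with $\beta>0$, as in [4, Sec. 3.2]. Append the two features of Claim 4 with $\sigma=2\beta$, and use a constant rate $\alpha\le\alpha_0$.

By Eq. (2), the difference $\xi_t$ between the generated mean and the data mean obeys $\xi_{t+1}=(I-\alpha\omega_t\omega_t^T)\xi_t$. This gives the first two rows of Tab. 1, and Claim 4 gives the third.

| Direction used at each step | $\mathbb E\lVert\xi_t\rVert^2$ |
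|---|---|
| Independent and uniformly random | $\beta^2\big(1-\frac{\alpha(2-\alpha)}{k+2}\big)^t$ |
| Moment-separator surrogate of [4], parallel to $\xi_t$ | $\beta^2(1-\alpha)^{2t}$ |
| Exact max-sliced direction | $\beta^2$ |

Table 1: Exact error in the mean after $t$ steps.

For learning the mean in this example, the exact maximizer is worse than both the surrogate meant to approximate it and the random direction it was meant to replace.

## 5. Conclusion

For small learning rates and large dimension, exact max-sliced descent can guarantee no more than collapse to the data mean. An error that it cannot remove can also prevent it from learning anything else.

Our lower bounds use exact maximizers and data that are discrete in at least two coordinates. They do not cover large learning rates, learned feature spaces, or infinitely many samples from an untruncated Gaussian in those coordinates. The exact constant in each fixed dimension remains open.

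## References

[1] N. Bonnotte. *Unidimensional and evolution methods for optimal transportation*. PhD thesis, 2013.

[2] G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *arXiv:2405.06313*, 2024.

[3] B. Dai and U. Seljak. Sliced iterative normalizing flows. In *ICML*, 2021.

[4] I. Deshpande, Y.-T. Hu, R. Sun, A. Pyrros, N. Siddiqui, S. Koyejo, Z. Zhao, D. Forsyth, and A. Schwing. Max-sliced Wasserstein distance and its use for GANs. In *CVPR*, 2019.

[5] I. Deshpande, Z. Zhang, and A. Schwing. Generative modeling using the sliced Wasserstein distance. In *CVPR*, 2018.

[6] C. Meng, Y. Ke, J. Zhang, M. Zhang, W. Zhong, and P. Ma. Large-scale optimal transport map estimation using projection pursuit. In *NeurIPS*, 2019.

[7] K. Nguyen, N. Ho, T. Pham, and H. Bui. Distributional sliced-Wasserstein and applications to generative modeling. In *ICLR*, 2021.

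[8] S. Nietert, R. Sadhu, Z. Goldfeld, and K. Kato. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. In *NeurIPS*, 2022.

[9] F. Pitié, A. Kokaram, and R. Dahyot. Automated colour grading using colour distribution transfer. *Computer Vision and Image Understanding*, 2007.

[10] N. Z. Shor. *Minimization methods for non-differentiable functions*. Springer, 1985.

[11] E. Tanguy, R. Flamary, and J. Delon. Properties of discrete sliced Wasserstein losses. *Mathematics of Computation*, 2025.

[12] G. Thurin, C. Boyer, and K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. *arXiv:2602.10691*, 2026.

[13] C. Vauthier, A. Korba, and Q. Mérigot. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. In *ICML*, 2025.

[14] J. Wang, M. Boedihardjo, and Y. Xie. Statistical and computational guarantees of kernel max-sliced Wasserstein distances. In *ICML*, 2025.

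[15] Smooth and stable spurious critical points of the sliced-Wasserstein loss. Preprint, *arXiv:2612.44910*.

# Supplementary Material

## S1. Proof of Claim 1

Translate so that $\bar y=0$. Fix a step and write $S=\omega_t^TX_t$, $T=T_t$ and $\ell=\mathbb E(S-T)^2$.

The variables $S$ and $T$ are ordered in the same way, so their covariance is nonnegative. Since $\mathbb ET=0$, this gives $\mathbb E[ST]\ge0$. Hence

$$\mathbb E[S(S-T)]=\ell+\mathbb E[ST]-\mathbb ET^2\ge\ell-\sigma^2.$$

Expanding Eq. (2) now yields

$$\mathbb E\|X_{t+1}\|^2\le\mathbb E\|X_t\|^2-\alpha(2-\alpha)\ell+2\alpha\sigma^2.$$

Summing over $t<K$ proves the claim. ■

## S2. Proof of Claim 2 and Claim 3

Scaling the data and the generated points together commutes with Eq. (2), so we take $L=1$. Constants in $O(\cdot)$ depend only on $d$. Pointwise statements hold almost surely.

### S2.1. Preliminary analysis

Distinct elements of $\Theta$ have inner product at most $1/2$. Each $\theta\in\Theta$ has $2(m-2)$ neighbors with inner product exactly $1/2$. Also,

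$$\frac1N\sum_{\theta\in\Theta}\theta\theta^T=\frac Id.$$

For $\theta\in\Theta$, the projection $\nu^\theta$ gives mass $w$ to each of $1,\lambda,-\lambda,-1$, and the remaining mass to $0$.

For any unit vector $\omega$, write

$$\ell(\omega)=W_2^2(\mu^\omega,\nu^\omega)=\sigma^2+\mathbb E(\omega^TX)^2-2C(\omega),\tag{4}$$

where $C(\omega)$ is the maximum of $\mathbb E[(\omega^TX)T]$ over all $T$ with law $\nu^\omega$.

A *block* is an event of probability $w$, and its *center* is the conditional mean of $X$ on it. In the $n$-point setting we always have $w=1/n$. Thus, in both settings, an event of probability at least $jw$ contains $j$ disjoint blocks. Assigning the $2m$ nonzero atoms $y$ of $\nu$ to disjoint blocks with centers $z_y$ gives

$$C(\omega)\ge w\sum_y(\omega^Ty)(\omega^Tz_y).\tag{5}$$

Given disjoint blocks $A_\theta,B_\theta$ for $\theta\in\Theta$, define

$$T_\theta=\mathbf 1_{A_\theta}+\lambda\mathbf 1_{B_\theta}-\mathbf 1_{A_{-\theta}}-\lambda\mathbf 1_{B_{-\theta}},\qquad X^*=\frac dN\sum_\theta T_\theta\,\theta.$$

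Put $a^*=2/m$. Then $X^*$ equals $a^*\theta$ on $A_\theta$, equals $\lambda a^*\theta$ on $B_\theta$, and vanishes elsewhere. Its law is $\mu^*$, and $\mathbb E\|X^*\|^2/d=2\sigma^2/m$. Completing the square gives

$$\frac1N\sum_\theta\mathbb E(\theta^TX-T_\theta)^2=\frac{d-1}{d+1}\sigma^2+\frac1d\,\mathbb E\|X-X^*\|^2.\tag{6}$$

Whenever each $T_\theta$ is a sorted target, the right side is a lower bound on $F(\mu)$.

The trajectory passes through two kinds of states. We call $X$ **$\delta$-round with radius $R>0$** if $\|X\|\le R$ and

$$\Pr\big(\omega^TX\ge(1-\delta)R\big)\ge mw\qquad\text{for every unit vector }\omega.$$

We call $X$ **$\rho$-clustered with radii $(a,b)$** if there are disjoint blocks $A_\theta,B_\theta$ such that:

- $\|X-a\theta\|\le\rho a$ on $A_\theta$, and $\|X-b\theta\|\le\rho a$ on $B_\theta$;
- outside these blocks, $\|X\|<b-\rho a$ and $\|X\|^2\le\rho wa$.

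The following lemmas identify the best directions in these states. We prove them in Sec. S2.4.

**Lemma 1** *There is $\delta\in(0,10^{-5}]$, depending only on $d$, with the following property. If $X$ is $\delta$-round with radius $R\le\delta w$, then every maximizer of $\ell$ lies in $\Theta$, and $F(\mu)<\sigma^2$.*

**Lemma 2** *Let $\gamma_0\in[\lambda,1)$, and let $\rho>0$ be sufficiently small in terms of $d$ and $\gamma_0$. Suppose that $X$ is $\rho$-clustered with $0<a\le1$ and $\lambda\le b/a\le\gamma_0$. Then $T_\theta$ is the unique sorted target for each $\theta\in\Theta$, and every maximizer of $\ell$ lies in $\Theta$.*

Both cases of Claim 2 follow from one deterministic statement.

**Proposition 1** *There is $\epsilon\in(0,1)$, depending only on $d$, with the following property. If $X_0$ is $\epsilon$-round with radius $R\le\epsilon w$ and all rates lie in $(0,\epsilon R]$, then the conclusions of Claim 2 hold for $\nu_{w,1}$.*

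### S2.2. Proof of Proposition 1

We choose the constants in order. Take $\delta$ from Lemma 1 and put

$$c=\frac{\delta}{5N},\qquad\gamma_0=\frac{1+\lambda c}{1+c}.$$

Next take $\rho\le c/10$ small enough for Lemma 2. Finally take $\epsilon$ sufficiently small in terms of these constants and $d$.

#### S2.2.1 The clusters form

Let $\tau_t=\sum_{s<t}\alpha_s$. Let $t_1$ be the first $t$ with $\tau_t\ge\delta R/10$, with $t_1=\infty$ if there is none. Throughout this part $t\le t_1$, so $\tau_t\le\delta R/8$.

**Only directions in $\Theta$ are used.** A step along $\Theta$ moves a point of norm at most one by at most $2\alpha_s$. If all earlier directions lie in $\Theta$, then $\|X_t-X_0\|\le\delta R/4$. Hence $X_t$ is $\delta$-round with radius $(1+\delta/4)R\le\delta w$. Lemma 1 gives $\omega_t\in\Theta$, which closes the induction. It also gives $F(\mu_0)<\sigma^2$.

**Different directions select different points.** Let

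$$K_\theta=\{\theta^TX_0\ge0.9R\}.$$

These events are disjoint, since $\|\theta+\theta'\|\le\sqrt3<1.8$ for $\theta\ne\theta'$.

The top mass $2w$ of $\theta^TX_t$ has values at least $(1-\delta)R$, so it lies in $K_\theta$. Choose sorted targets with opposite signs for $\theta$ and $-\theta$. They then have the form $T_\theta$ for disjoint blocks $A_\theta,B_\theta\subset K_\theta$, which may depend on $t$. Eq. (6) and $\|X_t\|\le2R$ prove Eq. (3) for $t\le t_1$.

Say that a point is *pushed* at a step if its target is nonzero. A point outside all $K_\theta$ is never pushed. A point of $K_\theta$ can be pushed only when $\omega_s=\pm\theta$, and then $T_s\omega_s$ equals $\theta$ or $\lambda\theta$.

**All directions are used almost equally.** Put

$$\tau_t^\theta=\sum_{s<t}\alpha_s\mathbf 1\{\omega_s=\pm\theta\}.$$

Let $Q_t^\theta$ be the decreasing rearrangement of $\theta^TX_t$ on $K_\theta$, viewed as a function on $(0,\Pr(K_\theta))$. Let $g$ equal $1$ on $(0,w)$, equal $\lambda$ on $(w,2w)$, and vanish afterwards.

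A step along $\pm\theta$ replaces $Q_s^\theta$ by $(1-\alpha_s)Q_s^\theta+\alpha_sg$, because the target is sorted. Any other step changes $Q_s^\theta$ by at most $2R\alpha_s$. Therefore

$$|Q_t^\theta-Q_0^\theta-\tau_t^\theta g|\le2R\tau_t\le\epsilon R.$$

By the roundness of $X_0$,

$$|Q_t^\theta-R-\tau_t^\theta g|\le2\epsilon R\ \text{ on }(0,2w),\qquad Q_t^\theta\le(1+\epsilon)R\ \text{ afterwards}.\tag{7}$$

At time $t$ we have $C(\theta)=\int_0^{2w}g\,(Q_t^\theta+Q_t^{-\theta})$ and $\mathbb E(\theta^TX_t)^2\le4R^2\le4\epsilon wR$. Eq. (4) gives

$$\ell(\theta)=\sigma^2-4w\big[(1+\lambda)R+(1+\lambda^2)\tau_t^\theta\big]+O(\epsilon wR).$$

Hence the selected direction has $\tau_t^{\omega_t}\le\min_\theta\tau_t^\theta+O(\epsilon R)$. The step adds at most $\epsilon R$ to this quantity, and the minimum never decreases. So all the $\tau_t^\theta$ remain within $O(\epsilon R)$ of each other. Their sum is $2\tau_t$, and thus

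$$\tau_t^\theta=2\tau_t/N+O(\epsilon R).\tag{8}$$

**The state at time $t_1$.** If $t_1=\infty$, then $\sum_t\alpha_t<\infty$ and the proof is complete. Otherwise, fix the blocks $A_\theta,B_\theta$ at time $t_1$ and put

$$a_{t_1}=(1+c)R,\qquad b_{t_1}=(1+\lambda c)R.$$

By Eqs. (7) and (8), $\theta^TX_{t_1}$ equals $a_{t_1}+O(\epsilon R)$ on $A_\theta$ and $b_{t_1}+O(\epsilon R)$ on $B_\theta$. A point that was never pushed still has norm at most $R$. So all points of these blocks have been pushed.

Consider any point of $K_\theta$ that has been pushed. Before its first push it moved by at most $2R\tau_{t_1}\le\epsilon R$. Just before that push, its $\theta$-coordinate was at least $(1-2\epsilon)R$, by Eq. (7). Hence it had $\theta^TX_0\ge(1-3\epsilon)R$, and its initial component orthogonal to $\theta$ had norm at most $\sqrt{6\epsilon}\,R$.

Pushes are parallel to $\theta$, so this component has since changed by at most $\epsilon R$. Together with Eq. (7), this gives

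$$\begin{aligned}
\|X_{t_1}-a_{t_1}\theta\|&=O(\sqrt\epsilon R)&&\text{on }A_\theta,\\
\|X_{t_1}-b_{t_1}\theta\|&=O(\sqrt\epsilon R)&&\text{on }B_\theta,\\
\|X_{t_1}\|&\le(1+O(\sqrt\epsilon))R&&\text{outside the blocks}.
\end{aligned}\tag{9}$$

#### S2.2.2 The clusters persist

For $t\ge t_1$, put $P_t=\prod_{t_1\le s<t}(1-\alpha_s/d)$ and

$$a_t=P_ta_{t_1}+(1-P_t)a^*,\qquad b_t=P_tb_{t_1}+(1-P_t)\lambda a^*.$$

These numbers satisfy

$$R\le a_t\le a^*,\qquad b_t\ge b_{t_1},\qquad\lambda\le b_t/a_t\le\gamma_0,\qquad1-P_t\le a_t/a^*.\tag{10}$$

We prove by induction that $X_t$ is $\rho$-clustered with radii $(a_t,b_t)$ and the fixed blocks. Suppose this holds at all times in $[t_1,t)$. By Lemma 2, each of those steps used some $\theta\in\Theta$ with target $T_\theta$.

**Points outside the blocks.** Their targets were zero, so their norms have not increased. By Eqs. (9) and (10),

$$\|X_t\|<(1+c/2)R\le(1-2\rho)b_{t_1}\le b_t-\rho a_t.$$

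Also $\|X_t\|^2\le4\epsilon wR\le\rho wa_t$. These are the two required bounds.

**Spread within a block.** All points of one block underwent the same nonexpansive affine maps. They remain within $O(\sqrt\epsilon R)$ of its center.

**Block centers.** Collect the $2N$ centers at time $s$ in a vector $Z_s=(z_D)_D$, where $D$ ranges over the blocks. Let $\bar Z_s$ collect the ideal positions $a_s\theta$ and $b_s\theta$. Let $Z^*$ collect the values of $X^*$. Define

$$f_\theta(Z)=\frac12\sum_D\big(\theta^Tz_D-T_\theta|_D\big)^2,\qquad f=\frac1N\sum_\theta f_\theta.$$

As in Eq. (6), $f(Z)=\|Z-Z^*\|^2/(2d)$ plus a constant. For $s\in[t_1,t)$ and $\theta=\omega_s$, we therefore have

$$Z_{s+1}=Z_s-\alpha_s\nabla f_\theta(Z_s),\qquad\bar Z_{s+1}=\bar Z_s-\alpha_s\nabla f(\bar Z_s).$$

For every $\theta'\in\Theta$, the loss $\ell(\theta')$ exceeds $2wf_{\theta'}(Z_s)$ by a number in $[0,4R^2]$. This number accounts for the spread within blocks and the points outside them. Since $\theta$ maximizes $\ell$,

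$$f_\theta(Z_s)\ge f(Z_s)-2R^2/w\ge f(Z_s)-2\epsilon R.$$

Coordinate permutations act transitively on $\Theta$, so $f_\theta(\bar Z_s)=f(\bar Z_s)$. Put $E_s=Z_s-\bar Z_s$. Convexity of $f_\theta$ gives

$$\begin{aligned}
\langle\nabla f_\theta(Z_s),E_s\rangle&\ge f(Z_s)-f(\bar Z_s)-2\epsilon R\\
&=\langle\nabla f(\bar Z_s),E_s\rangle+\frac{\|E_s\|^2}{2d}-2\epsilon R.
\end{aligned}$$

Both gradients are $O(1)$, and $\alpha_s\le\epsilon R$. Hence

$$\|E_{s+1}\|^2\le(1-\alpha_s/d)\|E_s\|^2+O(\alpha_s\epsilon R).$$

Iterating and using Eqs. (9) and (10), we obtain

$$\|E_t\|^2\le O(\epsilon R^2)+O(\epsilon R)(1-P_t)=O(\epsilon a_t^2).$$

The constant does not depend on $t$. Every point in a block is therefore within $O(\sqrt\epsilon\,a_t)\le\rho a_t$ of its ideal position. This closes the induction. The same estimates, with no steps taken, cover the base case $t=t_1$.

Lemma 2 and Eq. (6) now give the loss bound in Eq. (3). The norm bound follows from $\|X_t\|\le(1+\rho)a^*$.

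#### S2.2.3 The limit

By symmetry and Eq. (6), $\mathbb E(\theta^TX^*-T_\theta)^2=\frac{d-1}{d+1}\sigma^2$ for every $\theta\in\Theta$. For $t\ge t_1$, expand Eq. (2) and use $2u(u-v)\ge u^2-v^2$. This gives

$$\begin{aligned}
\mathbb E\|X_{t+1}-X^*\|^2&\le\mathbb E\|X_t-X^*\|^2-\alpha_t\Big(F(\mu_t)-\frac{d-1}{d+1}\sigma^2\Big)+\alpha_t^2F(\mu_t)\\
&\le(1-\alpha_t/d)\,\mathbb E\|X_t-X^*\|^2+O(\alpha_t^2),
\end{aligned}$$

where the second line uses Eq. (6). If $\sum_t\alpha_t=\infty$, iterating from any time $s\ge t_1$ bounds the upper limit by $O(\sup_{t\ge s}\alpha_t)$. If also $\alpha_t\to0$, the limit is zero. ■

### S2.3. Deduction of Claim 2 and Claim 3

**Claim 2(a).** Let $R_0$ be the essential supremum of $\|X_0\|$. By rotation invariance, $p=\Pr(\omega^TX_0\ge(1-\epsilon)R_0)$ is positive and does not depend on $\omega$. Choose

$$w=\min\Big\{\frac pm,\frac1{2N}\Big\},\qquad L=\frac{R_0}{\epsilon w},\qquad\alpha_0=\epsilon^2w.\tag{11}$$

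Proposition 1 then applies to $X_0/L$.

**Claim 2(b).** Let $R_0$ be the largest sample norm, $\eta=\epsilon/3$ and $s_n=\sqrt{2\log n}$. For a standard Gaussian vector $G$ and any unit vector $u$,

$$n\Pr(\|G\|>(1+\eta)s_n)\to0,\qquad n\Pr(u^TG\ge(1-\eta)s_n)\to\infty.$$

Fix a finite $\eta$-net of the sphere. With probability tending to one, $R_0\le(1+\eta)s_n$ and each $u$ in the net has at least $m$ samples $x$ with $u^Tx\ge(1-\eta)s_n$. If $\|\omega-u\|\le\eta$, these samples satisfy $\omega^Tx\ge(1-3\eta)R_0$.

Thus $X_0/L$ is $\epsilon$-round with radius $R=R_0/L$, and $R_0\ge(1-\eta)s_n$. For large $n$ we have $R\le\epsilon/n$ and $1/L\le\epsilon R$, so Proposition 1 applies. ■

**Claim 3.** Apply Lemma 2 to $X^*$ on an atomless space. The maximum of $\ell$ is attained in $\Theta$, where its value is $\frac{d-1}{d+1}\sigma^2$.

Now couple $X\sim\mu$ with $X^*$ so that $\|X-X^*\|<a^*/8$. The value of $\theta^TX^*$ is $a^*$ on $A_\theta$, is $3a^*/4$ on $B_\theta$, and is at most $a^*/2$ elsewhere. These gaps survive the perturbation, so every $T_\theta$ is a sorted target for $X$. Eq. (6) proves the claim. ■

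### S2.4. Proof of Lemma 1 and Lemma 2

We first exclude directions close to $\Theta$. An approximation argument cannot do this, so we show that $\ell$ decreases linearly as $\omega$ leaves $\Theta$.

**Lemma 3** *Let $\theta\in\Theta$, $a>0$, $0\le b\le a$ and $h_0=1/100$. Suppose that:*

1. *$\|X\|\le2a$, and each of the events $\{\pm\theta^TX\ge a/3\}$ has probability at least $mw$.*
2. *The blocks on which a sorted target for $\theta$ equals $1,\lambda,-\lambda,-1$ have centers within $h_0a$ of $a\theta,b\theta,-b\theta,-a\theta$, respectively.*
3. *$\mathbb E[XX^T]$ is within $h_0wa$ of a multiple of the identity in operator norm.*

*Then $\ell(\omega)<\ell(\theta)$ for every unit vector $\omega$ with $0<\|\omega-\theta\|\le h_0$.*

**Proof.** Assume $\theta=\theta_{12}$. Put $h=\|\omega-\theta\|$, $u_i=\omega^Ty_i=\sqrt2\,\omega_i$ and $s=\sum_{i\ge3}|u_i|$. We have $u_1-u_2=2\omega^T\theta=2-h^2$ and $|u_1+u_2|\le s$. Hence

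$$2h^2=(u_1-1)^2+(u_2+1)^2+\sum_{i\ge3}u_i^2\le\frac{h^4+s^2}{2}+s^2,$$

which gives $s\ge h$.

We bound $C(\omega)$ using Eq. (5). Let $z_1,z_\lambda,z_{-\lambda},z_{-1}$ be the four centers in assumption 2. Assign $y_1,-\lambda y_2,-\lambda y_1,y_2$ to these blocks, in this order. Their contribution to $C(\omega)/w$ is

$$u_1\,\omega^TM_1-u_2\,\omega^TM_2,\qquad M_1=z_1-\lambda z_{-\lambda},\quad M_2=\lambda z_\lambda-z_{-1}.$$

At $\omega=\theta$ this equals $C(\theta)/w$.

Write $M_j=(a+\lambda b)\theta+r_j$, where $\|r_j\|\le2h_0a$. The terms without $r_j$ sum to $2(a+\lambda b)(\omega^T\theta)^2$, which decreases by at most $4ah^2$ from $\theta$ to $\omega$. The terms with $r_j$ are Lipschitz on the unit ball with constant at most $2\sqrt2(\|r_1\|+\|r_2\|)\le12h_0a$. So the four atoms contribute at least $C(\theta)/w-16h_0ah$.

By assumption 1, each event $\{\pm\theta^TX\ge a/3\}$ contains $m-2$ further disjoint blocks. On them, $\pm\omega^TX\ge a/3-2ah\ge a/4$. For $i\ge3$, the atoms $y_i$ and $-\lambda y_i$ have projections of opposite signs, or both zero. Assign one to each side so that signs agree. These atoms contribute at least $sa/4\ge ha/4$.

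Finally, assumption 3 gives $\mathbb E(\omega^TX)^2-\mathbb E(\theta^TX)^2\le2h_0wah$. By Eq. (4),

$$\ell(\omega)-\ell(\theta)\le wah\,(34h_0-1/2)<0.\qquad■$$

**Proof of Lemma 1.** If $\|x\|\le R$ and $\theta^Tx\ge(1-\delta)R$, then $\|x-R\theta\|\le\sqrt{2\delta}\,R$. Also $\|\mathbb E[XX^T]\|\le R^2\le\delta wR$. So Lemma 3 applies to every $\theta\in\Theta$ with $a=b=R$. It remains to exclude directions at distance at least $h_0$ from $\Theta$.

The positive and negative parts of a unit vector $\omega$ each sum to $\|\omega\|_1/2$. Hence $1\le\|\omega\|_1^2/2$, with equality only for $\omega\in\Theta$. By compactness, there is $\eta=\eta(d)>0$ such that $\|\omega\|_1\ge\sqrt2(1+\eta)$ on the remaining directions.

For each $i$, assign $y_i$ and $-\lambda y_i$ to blocks in the two caps $\{\pm\omega^TX\ge(1-\delta)R\}$, one in each, so that signs agree. Eq. (5) gives, for every unit $\omega$,

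$$C(\omega)\ge\sqrt2(1+\lambda)(1-\delta)\,wR\,\|\omega\|_1.\tag{12}$$

For $\theta\in\Theta$ we have $C(\theta)\le2(1+\lambda)wR$. On the remaining directions it follows that

$$\ell(\omega)-\ell(\theta)\le\delta wR-4(1+\lambda)wR\,\big[(1+\eta)(1-\delta)-1\big].$$

This is negative when $\delta$ is small enough. Finally, Eq. (12) gives $2C(\omega)>R^2$ for every $\omega$, so $F(\mu)<\sigma^2$. ■

**Proof of Lemma 2.** Take $2\rho<1-\gamma_0\le1/4$. The value of $\theta^TX$ is within $\rho a$ of $a$ on $A_\theta$, and within $\rho a$ of $b$ on $B_\theta$. It is at most $a/2+\rho a$ on the other blocks, and less than $b-\rho a$ outside the blocks. So $A_\theta$ is strictly first in the ordering and $B_\theta$ is strictly second. The same holds for $-\theta$, which identifies the sorted target.

Since $a\le1$,

$$\mathbb E[XX^T]=\frac{Nw(a^2+b^2)}{d}\,I+O(\rho wa).\tag{13}$$

The event $\{\theta^TX\ge a/3\}$ contains $A_\theta$, $B_\theta$ and the blocks $A_{\theta'}$ of the $2(m-2)$ neighbors of $\theta$. Thus Lemma 3 applies for small $\rho$. Again, only directions at distance at least $h_0$ from $\Theta$ remain.

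For $\gamma\in[\lambda,\gamma_0]$, let $G_\gamma(\omega)$ be the maximum of $\sum_y(\omega^Ty)(\omega^Tx_y)$ over injective assignments $y\mapsto x_y$ of the $2m$ nonzero data atoms to $\Theta\cup\gamma\Theta$. We claim that

$$G_\gamma(\omega)>2(1+\lambda\gamma)\qquad\text{for every unit vector }\omega\notin\Theta.\tag{14}$$

Let $I_+$ and $I_-$ index the positive and negative coordinates of $\omega$. Let $\omega_p$ be a largest coordinate and $\omega_q$ a smallest, and put $S=\sum_{i\in I_+}\omega_i$. Use the assignment

$$\begin{aligned}
y_i&\mapsto\theta_{iq},&-\lambda y_i&\mapsto\gamma\theta_{qi}&&(i\in I_+),\\
y_j&\mapsto\theta_{jp},&-\lambda y_j&\mapsto\gamma\theta_{pj}&&(j\in I_-).
\end{aligned}$$

It is injective. Atoms with zero projection contribute nothing, and we assign them last to unused points. The value of the assignment is

$$(1+\lambda\gamma)\Big[\sum_{i\in I_+}\omega_i(\omega_i-\omega_q)+\sum_{j\in I_-}\omega_j(\omega_j-\omega_p)\Big]=(1+\lambda\gamma)\big[1+S(\omega_p-\omega_q)\big].$$

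We have $S(\omega_p-\omega_q)\ge\sum_i\omega_i^2=1$, so this value is at least $2(1+\lambda\gamma)$.

Since $\omega\notin\Theta$, one of $I_+,I_-$ has at least two elements. If $j\in I_-\setminus\{q\}$, then $\theta_{pj}$ is unused. Moving $-\lambda y_j$ from $\gamma\theta_{pj}$ to $\theta_{pj}$ multiplies its positive contribution by $1/\gamma>1$. If $i\in I_+\setminus\{p\}$, we move $-\lambda y_i$ to $\theta_{qi}$ in the same way. This proves Eq. (14).

The function $G_\gamma(\omega)$ is jointly continuous. So the gap in Eq. (14) is at least some $\eta=\eta(d,\gamma_0)>0$ on the remaining directions, uniformly in $\gamma$. Take $\gamma=b/a$. Eq. (5) and the form of the sorted target give

$$C(\omega)\ge wa\big(2(1+\lambda\gamma)+\eta-O(\rho)\big),\qquad C(\theta)=wa\big(2(1+\lambda\gamma)+O(\rho)\big).$$

By Eqs. (4) and (13), $\ell(\omega)-\ell(\theta)\le wa(O(\rho)-2\eta)$. This is negative for small $\rho$. ■

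## S3. Proof of Claim 4

For the uniform distribution on a ball, the number $p$ in Eq. (11) depends only on $d$. The same is then true of $w$, of $\alpha_0<1$, and of $r=R_0/\sigma$. Take these constants, so that Claim 2(a) applies to $\mu''$ and $\nu''$.

We prove by induction that $X_t=(X_0',X_t'')$, where:

- $X_0'',\dots,X_t''$ is the beginning of a run of max-sliced descent toward $\nu''$;
- $X_t''$ is a function of $X_0''$, has a density, and has mean zero.

This holds at $t=0$. Suppose it holds at time $t$, and let $F_t''$ be the squared max-sliced loss of $X_t''$. By Claim 2,

$$F_t''\ge\frac{d-1}{d+1}\sigma^2>\Delta^2.$$

Write a unit direction as $\omega=(u,v)\in\mathbb R^k\times\mathbb R^d$. Both $\mu_t$ and the data are product distributions. We can therefore couple the $u$-projections optimally and, independently, couple the $v$-projections optimally. The second residual has mean zero, so the cross term vanishes. Thus

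$$W_2^2(\mu_t^\omega,\nu^\omega)\le\|u\|^2\Delta^2+\|v\|^2F_t''.$$

The value $F_t''$ is attained by a direction with $u=0$. Hence every best direction has $u=0$, and its component $v$ is a best direction for $X_t''$. The step leaves $X_0'$ unchanged.

Since $v^TX_t''$ has no atoms, its sorted target is $\phi(v^TX_t'')$ for a nondecreasing function $\phi$. Therefore $X_{t+1}''=\Phi(X_t'')$, where

$$\Phi(x)=x-\alpha_t\big(v^Tx-\phi(v^Tx)\big)v.$$

Monotonicity gives $\|\Phi(x)-\Phi(x')\|\ge(1-\alpha_t)\|x-x'\|$. So $\Phi$ has a Lipschitz inverse on its image, and $X_{t+1}''$ has a density. Its mean is zero because $X_t''$ and the target both have mean zero. This closes the induction. ■
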